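\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\hBR}{\widehat{\mathrm{BR}}}
\DeclareMathOperator{\Var}{Var}

\title{A Proof without Chaining of the Monte-Carlo Error Bound\\
for Pre-trained Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian optimization (BO) algorithm can be tuned by simulating it on sample
paths of a Gaussian process (GP). Katayama, Hunt, Masuda and Karasuyama proved
that $N$ simulations of length $T$ estimate its expected cumulative regret with
mean squared error at most $4C_{\cD_0}T^2/N$, where $C_{\cD_0}$ is the posterior
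second moment of $\sup|f|$. The difficult part is that $C_{\cD_0}$ is finite. We
prove their result, with the same assumptions and the same constant, by looking
at one increment of $f$ between two random points. We estimate a moment of this
increment twice, first with the points fixed and then with the path fixed. The
comparison rests on the triangle inequality, the volume of a cube and Fubini's
theorem. It involves no covering numbers, no concentration inequality, and no
iteration or summation over scales.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of a costly function $f$
with the help of a probabilistic model, usually a Gaussian process (GP). Its
behavior depends on parameters that the user has to fix beforehand.
\citet{katayama2026} proposed \emph{pre-trained BO}, which selects them by
running the algorithm for $T$ steps on each of $N$ posterior sample paths and
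minimizing the average cumulative regret. Their main theorem bounds the error of
this Monte-Carlo (MC) average by $O_p(T/\sqrt N)$ for every acquisition function.

The regret is at most $2T\sup|f|$, so the theorem follows quickly once $\sup|f|$
is known to be square integrable. The question we study is how little is needed
to prove this. The original proof estimates covering numbers, applies Dudley's
entropy bound, applies the Borell--TIS inequality, and integrates the resulting
tail. A shorter known route is the moment form of the Kolmogorov--Chentsov
theorem. Both routes depend on chaining: the domain is approximated at
infinitely many scales, the largest increment is bounded at each scale, and the
bounds are added.

We replace chaining by an observation about a single pair of points. On a finite
set, a path has a \emph{steepest pair}, at which its H\"older quotient is
largest. Because this pair is steepest, moving its two points slightly can
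destroy at most half of its increment. A pair drawn at random therefore has a
definite chance of being steep as well. But an increment at a pair drawn
independently of the path is, given the pair, just one Gaussian variable. The
relation of this argument to earlier ones, in particular to that of
\citet{garsia1970}, is described in Section~\ref{sec:related}.

This note makes two contributions.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item We give a self-contained proof of Proposition~3.1 and Corollary~3.1 of
\citet{katayama2026}, for every compact domain and every H\"older exponent. No
result on suprema or path regularity is quoted.
\item With no further work, the proof bounds $C_{\cD_0}$ explicitly and shows
that the paths are continuous. Thus the maximizer that appears in the original
definition of regret exists.
\end{itemize}

\section{Pre-trained BO}

\subsection{Preliminary}

Let $\cX\subset\RR^d$ be nonempty and compact, and let $f\sim\mathcal{GP}(m,k)$
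with continuous mean $m$ and continuous kernel $k$. The initial dataset
$\cD_0=\{(x_j,y_j)\}_{j=1}^{n_0}$ consists of values of $f$ observed with
independent $\mathcal N(0,\sigma_{\rm noise}^2)$ errors. The posterior is
$\mathcal{GP}(\mu_0,\Sigma_0)$ with
\begin{equation}\label{eq:posterior}
 \mu_0(x)=m(x)+\mathbf k(x)^\top G^{-1}(\mathbf y-\mathbf m),
 \qquad
 \Sigma_0(x,x')=k(x,x')-\mathbf k(x)^\top G^{-1}\mathbf k(x').
\end{equation}
Here $\mathbf k(x)=(k(x_j,x))_j$, $\mathbf y=(y_j)_j$, $\mathbf m=(m(x_j))_j$
and $G=(k(x_i,x_j))_{ij}+\sigma_{\rm noise}^2I$. In the noiseless case, $G^{-1}$
denotes the pseudo-inverse.

For $\sup|f|$ to be meaningful, a version of the process has to be specified. We
follow the usual convention, on which the original proof also relies, that the
posterior process is \emph{separable}. This means that there is a countable set
$S\subset\cX$ such that, almost surely, every $x\in\cX$ is the limit of points
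$s_n\in S$ with $f(s_n)\to f(x)$. Any version with continuous paths is
separable.

We write $\|Y\|_{L^p}=(\EE|Y|^p)^{1/p}$ for a random variable $Y$, and set
$0/0=0$.

\subsection{Monte-Carlo Approximation of the Regret}

A BO algorithm with parameter $\theta\in\Theta$ recommends points
$\hat x_1,\dots,\hat x_T\in\cX$. Its cumulative regret and Bayes regret are
\[
 R_T\coloneqq\sum_{t=1}^T\Bigl(\sup_{x\in\cX}f(x)-f(\hat x_t)\Bigr),
 \qquad
 \BR_T(\theta)\coloneqq\EE[R_T\mid\cD_0].
\]
The expectation covers the path, the observation noise and any randomness of the
algorithm. Independent runs on $N$ independent posterior paths produce copies
$R_T^{(1)},\dots,R_T^{(N)}$ of $R_T$ that are i.i.d.\ given $\cD_0$. The MC
estimator is
\[
 \hBR_T(\theta)\coloneqq\frac1N\sum_{i=1}^N R_T^{(i)}.
\]

\section{Proposed Argument: The Steepest Pair}

\subsection{Evaluation of One Random Increment}

We first outline the argument. Suppose that $g$ is a centered GP on a finite
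subset of $[0,1]^d$, and that $g(x)-g(x')$ has standard deviation at most a
constant times $\|x-x'\|_\infty^\alpha$. Put
$\rho(x,x')=\|x-x'\|_\infty^{\alpha/2}$ and compare
\[
 H=\max_{x,x'}\frac{|g(x)-g(x')|}{\rho(x,x')}
 \qquad\text{with}\qquad
 Z=\frac{|g(V)-g(V')|}{\rho(V,V')^2},
\]
where $V,V'$ are two uniform points of the cube, rounded to the finite set.

When $V,V'$ are fixed, $Z$ is the absolute value of a centered Gaussian variable
of bounded variance. Each moment of $Z$ is therefore bounded independently of
the finite set.

When $g$ is fixed, let its steepest pair be at $\rho$-distance $r$. The random
pair lands near it with probability at least of order $r^{4d/\alpha}$, and then
$Z$ is at least of order $H/r$. In the moment of order $4d/\alpha$ the two powers
of $r$ cancel. Hence this moment of $Z$ controls that of $H$ whatever $r$ is,
and there is no need to go through the scales.

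\subsection{Theoretical Properties}

This comparison yields the main theorem of \citet{katayama2026}.

\begin{prop}\label{prop:main}
Suppose that, for some $L<\infty$ and $\alpha>0$,
\begin{equation}\label{eq:holder}
 \sqrt{\EE[\{f(x)-f(x')\}^2]}\le L\|x-x'\|_2^\alpha
\end{equation}
whenever $x,x'\in\cX$ and $\|x-x'\|_2$ is sufficiently small. Then
\[
 C_{\cD_0}\coloneqq
 \EE\Bigl[\Bigl(\sup_{x\in\cX}|f(x)|\Bigr)^2\Bigm|\cD_0\Bigr]<\infty,
\]
and for each $\theta\in\Theta$,
\begin{equation}\label{eq:mse}
 \EE\Bigl[\bigl(\hBR_T(\theta)-\BR_T(\theta)\bigr)^2\Bigm|\cD_0\Bigr]
 \le\frac{4C_{\cD_0}T^2}{N}.
\end{equation}
In particular, $\hBR_T(\theta)-\BR_T(\theta)=O_p(T/\sqrt N)$.
\end{prop}

\noindent
Appendix~\ref{app:main} contains the complete proof. Condition~\eqref{eq:holder}
enters only as a bound on the variance of $f(x)-f(x')$, so it is enough to impose
it on $f-m$. The guarantee for the selected parameter is an immediate
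consequence.

\begin{coro}\label{cor:finite}
In the setting of Proposition~\ref{prop:main}, suppose that $\Theta$ is finite.
If $\theta^\star$ minimizes $\BR_T$ and $\hat\theta_N$ minimizes $\hBR_T$ over
$\Theta$, then
\[
 \BR_T(\hat\theta_N)-\BR_T(\theta^\star)=O_p(T/\sqrt N).
\]
\end{coro}

\noindent
See Appendix~\ref{app:finite}. Different parameters may be evaluated on the same
$N$ paths.

\section{Extension to Non-Gaussian Models}

Gaussianity is used only in Step~1 of the proof of Proposition~\ref{prop:main},
to verify the moment condition~\eqref{eq:moment}. Consider any separable model
on a compact $\cX\subset[0,1]^d$ that, given $\cD_0$, has the form $f=\mu_0+g$
with $\mu_0$ deterministic and continuous. If $g$ is square integrable at one
point and satisfies~\eqref{eq:moment} on $\cX$ for some $\alpha\in(0,1]$, then
Steps~2 and~3 apply unchanged. Both conclusions above therefore hold for such a
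model.

\section{Related Work}\label{sec:related}

\paragraph{The original analysis.}
Proposition~\ref{prop:main} and Corollary~\ref{cor:finite} are due to
\citet{katayama2026}. We retain their elementary steps: centering the posterior,
comparing its variances with those of the prior, and deducing the error bounds
from $R_T\le2T\sup|f|$. What we replace is their second-moment lemma, together
with the theorems of Dudley and Borell--TIS on which it rests
\citep[see][]{adler2007}.

\paragraph{Chaining with moments.}
The simplest earlier route to $C_{\cD_0}<\infty$ that we know is Kolmogorov's
chaining in $L^p$ \citep[Theorem~I.2.1]{revuz1999}. Versions for general index
sets are given by \citet{kratschmer2021} and \citet{cox2024}. Apart from its
constant, the statement of our Lemma~\ref{lem:pair} is a special case of these
results, and our contribution is its proof. Chaining needs a net of controlled
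size at each scale, links between consecutive nets, a maximal inequality for the
links, and a convergent telescoping series. Our proof needs none of the four. It
uses one random pair and a lower bound on the probability of one event.

\paragraph{Averaging increments.}
The idea of controlling a path by an average of its normalized increments, and
then applying Fubini's theorem, belongs to \citet{garsia1970}. Our quantity
$\EE[Z^p\mid g]$ is a discrete form of their double integral.
\citet{azmoodeh2014} apply their inequality to GPs on an interval, with the same
balance of exponents as here, and \citet{andreev2013} apply the related Sobolev
embedding on domains of cone type. In these works the difficulty lies in the
quoted deterministic inequality, a fractional Morrey inequality. Its proofs use
a recursively chosen sequence of points \citep{garsia1970}, averages over
shrinking balls \citep[Theorem~8.2]{dinezza2012}, or capacity and Hardy's
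inequality \citep{brasco2023}. On a finite set, the steepest pair gives the form
that we need directly, and rounding removes any condition on the shape of the
domain.

\paragraph{Extremal pairs.}
Choosing a pair that nearly maximizes a H\"older quotient, and absorbing a
fraction of a seminorm known to be finite, are familiar devices in elliptic
regularity \citep[e.g.,][]{simon1997}. Maximizing pairs also occur in the study
of extremals for Morrey's inequality \citep{hynd2018,brasco2023}, where their
existence is established after the inequality itself. We have not seen these
devices used in place of chaining as they are here, although an argument this
elementary may be known to specialists.

\section{Conclusion}

The MC error bound for pre-trained BO follows from estimating one random
increment in two ways. The price of the short proof is that
Lemma~\ref{lem:pair} asks for a moment of order $4d/\alpha$, whereas chaining
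gives boundedness from any order above $d/\alpha$. This costs nothing for GPs,
which have all moments. The argument also uses the power law
in~\eqref{eq:holder}, and we do not claim that it recovers Dudley's bound for
general canonical metrics.

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{adler2007}
R.~J. Adler and J.~E. Taylor.
\emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Andreev and Lang(2013)]{andreev2013}
R.~Andreev and A.~Lang.
Kolmogorov--Chentsov theorem and differentiability of random fields on
manifolds. arXiv:1307.4886, 2013.

\bibitem[Azmoodeh et~al.(2014)]{azmoodeh2014}
E.~Azmoodeh, T.~Sottinen, L.~Viitasaari, and A.~Yazigi.
Necessary and sufficient conditions for H\"older continuity of Gaussian
processes. arXiv:1403.2215, 2014.

\bibitem[Brasco et~al.(2023)]{brasco2023}
L.~Brasco, F.~Prinari, and F.~Sk.
On Morrey's inequality in Sobolev--Slobodecki\u{\i} spaces.
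arXiv:2309.06058, 2023.

\bibitem[Cox and van Winden(2024)]{cox2024}
S.~Cox and J.~van Winden.
Sharp supremum and H\"older bounds for stochastic integrals indexed by a
parameter. arXiv:2409.13615, 2024.

\bibitem[Di~Nezza et~al.(2012)]{dinezza2012}
E.~Di~Nezza, G.~Palatucci, and E.~Valdinoci.
Hitchhiker's guide to the fractional Sobolev spaces.
\emph{Bull. Sci. Math.}, 136:521--573, 2012.

\bibitem[Garsia et~al.(1970)]{garsia1970}
A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr.
A real variable lemma and the continuity of paths of some Gaussian processes.
\emph{Indiana Univ. Math. J.}, 20:565--578, 1970/71.

\bibitem[Hynd and Seuffert(2018)]{hynd2018}
R.~Hynd and F.~Seuffert.
Extremal functions for Morrey's inequality. arXiv:1810.04393, 2018.

\bibitem[Katayama et~al.(2026)]{katayama2026}
S.~Katayama, S.~Hunt, S.~Masuda, and M.~Karasuyama.
Pre-training of Bayesian optimization algorithm through Bayesian optimization.
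arXiv:2610.10186, 2026.

\bibitem[Kr\"atschmer and Urusov(2021)]{kratschmer2021}
V.~Kr\"atschmer and M.~Urusov.
A general Kolmogorov--Chentsov type theorem on general metric spaces with
applications to limit theorems for Banach-valued processes.
arXiv:2107.13837, 2021.

\bibitem[Revuz and Yor(1999)]{revuz1999}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer, 1999.

\bibitem[Simon(1997)]{simon1997}
L.~Simon.
Schauder estimates by scaling.
\emph{Calc. Var. Partial Differential Equations}, 5:391--407, 1997.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We begin with the comparison between the steepest pair and a random pair.

\begin{lem}\label{lem:pair}
Let $0<\alpha\le1$, $p=4d/\alpha$ and $\rho(x,x')=\|x-x'\|_\infty^{\alpha/2}$.
Let $g$ be a real-valued process on a nonempty countable set $S\subset[0,1]^d$
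such that
\begin{equation}\label{eq:moment}
 \|g(x)-g(x')\|_{L^p}\le A\,\|x-x'\|_\infty^\alpha=A\,\rho(x,x')^2
\end{equation}
for all $x,x'\in S$. Then
\[
 H\coloneqq\sup_{x,x'\in S}\frac{|g(x)-g(x')|}{\rho(x,x')}
 \qquad\text{satisfies}\qquad
 \|H\|_{L^p}\le36A.
\]
\end{lem}

\begin{proof}
By monotone convergence we may assume that $S$ is finite. Since $\alpha/2\le1$,
$\rho$ is a metric on $[0,1]^d$, and it is bounded by $1$. Draw $U,U'$ uniformly
from $[0,1]^d$, independently of each other and of $g$. Let $V,V'$ be their
$\rho$-nearest points in $S$, with ties broken by a fixed order, and put
\[
 Z\coloneqq\frac{|g(V)-g(V')|}{\rho(V,V')^2}.
\]
Conditioning on $(V,V')$ and using~\eqref{eq:moment} gives $\EE[Z^p]\le A^p$.

Now fix $g$ instead, and suppose that $H>0$. Choose $x\ne x'$ in $S$ that attain
$H$, and let $r=\rho(x,x')$. Consider the event
\[
 \rho(U,x)\le r/8\quad\text{and}\quad\rho(U',x')\le r/8.
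\]
It asks each of the $2d$ coordinates of $(U,U')$ to lie within
$(r/8)^{2/\alpha}\le1$ of a given point of $[0,1]$. Its probability is therefore
at least $(r/8)^{4d/\alpha}=(r/8)^p$.

On this event, since $V$ is at least as close to $U$ as $x$ is, we have
$\rho(V,x)\le2\rho(U,x)\le r/4$. Likewise $\rho(V',x')\le r/4$. Hence
$\rho(V,V')\le3r/2$ and, by the definition of $H$,
\[
 |g(V)-g(V')|\ \ge\ |g(x)-g(x')|-H\rho(V,x)-H\rho(V',x')\ \ge\ Hr/2.
\]
In particular $V\ne V'$, and $Z\ge(Hr/2)/(3r/2)^2=2H/(9r)$. It follows that
\[
 \EE[Z^p\mid g]\ \ge\ \Bigl(\frac r8\Bigr)^p\Bigl(\frac{2H}{9r}\Bigr)^p
 =\Bigl(\frac H{36}\Bigr)^p.
\]
The bound $\EE[Z^p\mid g]\ge(H/36)^p$ also holds when $H=0$. Taking expectations
gives $\EE[(H/36)^p]\le\EE[Z^p]\le A^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
After translating and rescaling the inputs, which only changes the constants
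in~\eqref{eq:holder}, we may assume that $\cX\subset[0,1]^d$. Since
\eqref{eq:holder} concerns only small distances, we may also decrease $\alpha$
so that $\alpha\le1$. Choose $r_0>0$ such that~\eqref{eq:holder} holds whenever
$\|x-x'\|_\infty\le r_0$. Let $p$ and $\rho$ be as in Lemma~\ref{lem:pair}, and
put $g=f-\mu_0$. From here on, expectations and $L^p$ norms are conditional on
$\cD_0$.

\medskip\noindent
\emph{Step 1: the moment condition.}
By~\eqref{eq:posterior}, $\mu_0$ is continuous and $k-\Sigma_0$ is positive
semidefinite. So the posterior standard deviation of $f(x)-f(x')$ is at most the
prior one. The latter is at most $Ld^{\alpha/2}\|x-x'\|_\infty^\alpha$ when
$\|x-x'\|_\infty\le r_0$, and it is always at most $2\sigma$, where
$\sigma^2=\max_{x\in\cX}k(x,x)$. Since $g(x)-g(x')$ is a centered Gaussian
variable, \eqref{eq:moment} holds on all of $\cX$ with
\[
 A=\|\xi\|_{L^p}\,\max\{Ld^{\alpha/2},\,2\sigma r_0^{-\alpha}\},
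 \qquad \xi\sim\mathcal N(0,1).
\]

\medskip\noindent
\emph{Step 2: finiteness of $C_{\cD_0}$.}
Apply Lemma~\ref{lem:pair} on the countable set $S$ from the definition of
separability. Almost surely $H<\infty$, and the inequality
$|g(x)-g(x')|\le H\rho(x,x')$ passes from $S$ to $\cX$ by taking limits. In
particular, $f$ is continuous and attains its maximum. Fix any $x_0\in\cX$. As
$\rho\le1$,
\[
 \sup_{\cX}|f|\le\max_{\cX}|\mu_0|+|g(x_0)|+H.
\]
Taking $L^2$ norms and using $p\ge2$, we obtain
\[
 \sqrt{C_{\cD_0}}\le\max_{\cX}|\mu_0|+\|g(x_0)\|_{L^2}+36A<\infty.
\]

\medskip\noindent
\emph{Step 3: the MC error.}
Whatever points are recommended, $0\le R_T\le2T\sup_{\cX}|f|$. Thus
$\EE[R_T^2]\le4C_{\cD_0}T^2$. Since the $R_T^{(i)}$ are i.i.d.\ with mean
$\BR_T(\theta)$,
\[
 \EE\bigl[(\hBR_T(\theta)-\BR_T(\theta))^2\bigr]
 =\frac{\Var(R_T)}{N}\le\frac{4C_{\cD_0}T^2}{N},
\]
which is~\eqref{eq:mse}. By Chebyshev's inequality, for every $M>0$ the absolute
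error exceeds $MT/\sqrt N$ with probability at most $4C_{\cD_0}/M^2$. This bound
does not depend on $T$ or $N$, so the error is $O_p(T/\sqrt N)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

Put $e(\theta)=\hBR_T(\theta)-\BR_T(\theta)$. The two minimizing properties give
\[
 0\le\BR_T(\hat\theta_N)-\BR_T(\theta^\star)
 \le e(\theta^\star)-e(\hat\theta_N)
 \le2\max_{\theta\in\Theta}|e(\theta)|.
\]
Bounding the maximum of the squares by their sum and applying~\eqref{eq:mse},
\[
 \EE\bigl[(\BR_T(\hat\theta_N)-\BR_T(\theta^\star))^2\bigm|\cD_0\bigr]
 \le4\sum_{\theta\in\Theta}\EE[e(\theta)^2\mid\cD_0]
 \le\frac{16\,|\Theta|\,C_{\cD_0}T^2}{N}.
\]
Markov's inequality now gives the order $O_p(T/\sqrt N)$. \qed

\end{document}
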